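# Turing instability at equal dispersal rates in complex ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Turing's mechanism ordinarily needs an inhibitor that spreads faster than its activator. Baron and Galla found that the required ratio of dispersal rates can fall as a random community of prey and predators becomes more complex. We ask how far it can fall in their Gaussian model, on a ring of patches and in the limit of many species. Suppose that the complexity is $c<1$, that reciprocal interactions have correlations in $[-g,0]$, and that interactions in different patches have correlation $\rho$. We prove that the infimum of the predator-to-prey dispersal ratios permitting a stationary, prey-driven instability is exactly $1-(1-\rho)gc$. Random variation between patches can therefore select a wavelength, much longer than the patch spacing, when all species disperse at the same rate. Below the threshold, oscillatory instabilities remain possible at every ratio. At small complexity, both phenomena also occur for correlations of either sign, under one explicit inequality. The results concern linear stability, and the instabilities require suitably chosen mean interactions.

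## Introduction

May [1] argued that a large community with independent random interactions and unit self-regulation is stable when its complexity $c$ is below one. Here $c$ is the number of species multiplied by the variance of the interactions. An older threshold comes from Turing [2]. Dispersal can destabilise a self-activating prey and its predator, but only if their dispersal rates satisfy
$$\theta\equiv D_v/D_u>1. \tag{1}$$

Baron and Galla [3] brought these ideas together in a random-matrix model with a prey guild and a predator guild. They traced its Turing instability to outlier eigenvalues, and showed by example that complexity can reduce the critical value of $\theta$. They also let the interactions vary between patches, which Gravel, Massol and Leibold [4] had found to be stabilising. When reciprocal interactions are uncorrelated, this variation leaves the outliers unchanged. For correlated interactions, Ref. [3] gives equations and numerical examples, but does not determine how low the threshold can go.

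In a homogeneous medium, equal dispersal rates merely shift the spectrum to the left, whatever the number of species. Rates close to equality can suffice when the kinetics are nearly degenerate [5], and small thresholds become more likely as species are added [6]. Equal rates among the *mobile* species can suffice if an immobile component is present [7,8]. Recent work on large random communities obtains patterns by adding non-local interactions [9] or taxis [10]. Dispersal between dissimilar patches is also known to be destabilising in some metapopulation models [11].

We show that the model of Ref. [3] crosses the barrier (1) with no added ingredient, and we find the bound that replaces it for non-positive correlations. To our knowledge, neither this bound nor the selection of a wavelength at equal rates has been established for random communities.

The model has $N$ species. Fractions tending to $\gamma_u$ and $\gamma_v=1-\gamma_u$ are prey and predators, with $0<\gamma_u<1$. They occupy $n\ge2$ patches $x\in\mathbb Z_n$. Deviations from equilibrium obey
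$$\dot X_{ix}=-X_{ix}+D_\alpha\Big[\tfrac12(X_{i,x+1}+X_{i,x-1})-X_{ix}\Big]+\sum_j\Big(\frac{\mu_{\alpha\beta}}N+W^x_{ij}\Big)X_{jx}, \tag{2}$$
where $\alpha,\beta\in\{u,v\}$ are the guilds of $i$ and $j$. We take $D_u>0$, $D_v\ge0$ and $\mu_{uv}<0<\mu_{vu}$. The $W^x_{ij}$ are centred and jointly Gaussian, with $W^x_{ii}=0$. They are independent for different pairs $\{i,j\}$, and
$$\mathbb E\,W^x_{ij}W^{x'}_{ij}=\frac{c\,\rho_{xx'}}N,\qquad \mathbb E\,W^x_{ij}W^{x'}_{ji}=\frac{c\,\Gamma_{\alpha\beta}\,\rho_{xx'}}N. \tag{3}$$
Here $\rho_{xx}=1$, $\rho_{xx'}=\rho\in[0,1]$ for $x\neq x'$, and $\Gamma_{\alpha\beta}=\Gamma_{\beta\alpha}\in[-1,1]$. This is the model of Section S10 of Ref. [3], with unit self-regulation, full connectance and nearest-neighbour dispersal.

We write $\mathbf M$ for the matrix of Eq. (2), and let $N\to\infty$ with all other parameters fixed. A community is *antagonistic* if all $\Gamma_{\alpha\beta}\le0$. Throughout, we assume either that the community is antagonistic with $c<1$, or that $c<1/4$.

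## Results

**Outlier eigenvalues and types of instability.** The ring has wavenumbers $q\in\frac{2\pi}{n}\mathbb Z_n$. Put $\lambda_q=1-\cos q$, and write $\langle\cdot\rangle$ for the average over $q$. The inverse response functions $y_{\alpha q}(\omega)$ solve
$$y_{\alpha q}=\omega+1+D_\alpha\lambda_q-c\sum_\beta\Gamma_{\alpha\beta}\gamma_\beta\left[\frac{\rho}{y_{\beta q}}+(1-\rho)\Big\langle\frac1{y_\beta}\Big\rangle\right], \tag{4}$$
on the branch specified in the Methods. Set
$$a_\alpha=\gamma_\alpha\mu_{\alpha\alpha},\qquad b=-\gamma_u\gamma_v\mu_{uv}\mu_{vu}>0,\qquad P_q(\omega)=(y_{uq}-a_u)(y_{vq}-a_v)+b. \tag{5}$$
When $D_u=D_v=0$, nothing depends on $q$, and we write $z_\alpha$ and $P_{\rm iso}$ for $y_{\alpha q}$ and $P_q$.

These are the outlier equations of Ref. [3]. Proposition 1 in the Methods justifies them in our parameter range: the bulk of the spectrum is stable, and the zeros of the $P_q$ decide stability. It also shows that, along an eigenvector belonging to a zero of $P_{\pm q}$ alone, the guild totals become sinusoidal with wavenumber $q$.

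We speak of a *dispersal-induced instability* when three conditions hold.

1. Isolated patches are stable: $P_{\rm iso}$ has no zero with $\operatorname{Re}\omega\ge0$.
2. The uniform mode of the coupled system is stable: $P_0$ has no such zero.
3. For some $q\ne0$, $P_q$ has a zero with $\operatorname{Re}\omega>0$.

It is a *Turing instability* if this zero is real, and a *wave instability* if it is not. A Turing instability is *prey-driven* if $y_{vq}>a_v$ at the zero. The prey then act as the activator, and the two guild totals peak in the same places. This is automatic if $\mu_{vv}\le0$. Some such convention is needed, since exchanging activator and inhibitor replaces $\theta$ by $1/\theta$.

**How far can the threshold be lowered?** For antagonistic communities the answer is exact.

> **Theorem 1.** Fix $0<c<1$, $0<g\le1$ and $0\le\rho\le1$. Consider the communities with $-g\le\Gamma_{\alpha\beta}\le0$ for all $\alpha,\beta$, and define
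> $$\theta_*=1-(1-\rho)\,g\,c. \tag{6}$$
> **(a)** If $D_v\le\theta_*D_u$, none of them has a prey-driven Turing instability, whatever the guild sizes, mean interactions and number of patches.
>
> **(b)** For every $\theta>\theta_*$ there is a $q_0>0$ with the following property. For every $n$ and every wavenumber $0<q<q_0$ of the ring, some such community with $D_v=\theta D_u$ has a prey-driven Turing instability whose only unstable modes are $\pm q$.
>
> **(c)** For every $0\le\theta<\theta_*$ and every $n\ge2$, some such community with $D_v=\theta D_u$ has a wave instability.

The classical threshold is thus lowered by the product of spatial heterogeneity, antagonism and complexity. Whenever $\rho<1$, part (b) includes equal rates, and also predators that disperse more slowly than their prey. The selected wavelength can be made arbitrarily long, even if the patches are independent. For $\rho=0$ and $g=1$, the threshold tends to zero as $c\to1$.

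**Why heterogeneity matters.** The following picture motivates the construction. A change in the total abundance of a guild excites species-specific disturbances, which feed back on the totals after a delay. This changes the response time of each guild. If all patches have the same interactions, these disturbances act in the same way after they migrate. If the patches are independent, their feedback is lost on migration. Response time and transport are then modified by different factors.

For weak dispersal, in the extremal limit used in Section S4, the guild totals behave like a two-species system with dispersal ratio
$$\theta_{\rm eff}=\frac{\theta-\rho gc}{1-gc}. \tag{7}$$
This exceeds one exactly when $\theta>\theta_*$.

Both correlation and heterogeneity are needed at equal rates. If $D_u=D_v=D$, and either $\rho=1$ or all $\Gamma_{\alpha\beta}$ vanish, then $P_q(\omega)=P_0(\omega+D\lambda_q)$. Conditions 2 and 3 are then incompatible.

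**Correlations of either sign and competing predators.** The construction for Theorem 1(b) uses $\mu_{vv}>0$. The main examples of Ref. [3] have $\mu_{uu}>0>\mu_{vv}$ and $\Gamma_{uu}>0$. The next result covers these signs.

> **Theorem 2.** Fix guild fractions and correlations, of any sign, with
> $$\kappa\equiv\gamma_u(\Gamma_{uu}-\Gamma_{uv})-\gamma_v(\Gamma_{vv}-\Gamma_{uv})>0. \tag{8}$$
> There is a $c_0>0$ such that the following hold for all $0<c<c_0$, $\rho\in[0,1]$ and $n\ge2$.
>
> **(a)** If $\rho<1$, there are mean interactions with $\mu_{uu}>0>\mu_{vv}$, and rates $D_u=D_v$, that give a prey-driven Turing instability.
>
> **(b)** There is a number $\theta_0=1-(1-\rho)\kappa c\,[1+O(c)]$ such that, for every $0\le\theta<\theta_0$, there are mean interactions with $\mu_{uu}>0>\mu_{vv}$, and rates $D_v=\theta D_u$, that give a wave instability.

The guild fractions and correlations in Figs. 2 and 3 of Ref. [3] give $\kappa=0.8$, and those in Fig. 4 give $\kappa=1$. The mean interactions we construct are of order $1/c$.

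For $\rho=1$ we have $\theta_0=1$. Replacing $\lambda_q$ by $q^2$ then gives the continuum model in the main text of Ref. [3]. Under the hypotheses of Theorem 2, that model admits waves at every ratio below one. Waves are impossible for two species, although they are familiar for three [12]. The Turing instabilities reported in Ref. [3] were all stationary.

**Two explicit communities.** Both examples have $\Gamma_{vv}=-1$ and $\Gamma_{uu}=\Gamma_{uv}=0$. They are verified in Section S6.

*Equal rates.* Take two independent patches, with $D_u=D_v=0.1$, $c=0.925$, $\gamma_v=0.8$ and
$$\mu_{uu}=30,\qquad \mu_{uv}=-5,\qquad \mu_{vu}=25,\qquad \mu_{vv}=-25/8.$$
This community has a prey-driven Turing instability.

*Prey five times faster than predators.* Take $\rho=1$, $c=3/4$, $\gamma_v=2/3$, $(a_u,a_v,b)=(15/2,-4,35)$ and $D_u=5D_v$. The community is stable without dispersal, but a mode with $D_v\lambda_q=1/18$ has the outliers
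$$\omega=\frac{23}{144}\pm i\,\frac{\sqrt{671}}{16}.$$

## Discussion

Baron and Galla suggested that complexity might ease the demands that Turing's mechanism places on dispersal rates. Theorem 1 gives the full extent of this effect for antagonistic communities with $c<1$. With identical patches, complexity cannot bring the stationary threshold below one. With any random variation between patches it can, by exactly $(1-\rho)gc$.

The mechanism is related to that of Lengyel and Epstein [7], in which binding to an immobile substrate changes the response time of the activator. In Theorem 1(b) every species moves. The role of the substrate is played by collective disturbances that are tied to the interactions of one patch.

The instabilities we construct survive small changes of the parameters (Section S1), but the regions in which they occur may be narrow. We remove the need for unequal dispersal, and do not remove the need to tune the mean interactions. We have not determined the exact stationary threshold when positive correlations are allowed, or when $\mu_{vv}\le0$ is imposed. In the latter case the lower bound of Theorem 1(a) still applies. Which patterns finally form depends on non-linear terms that Eq. (2) does not specify.

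## Methods

**The relevant solution.** For an antagonistic community with $c<1$, fix $m\in(\sqrt c,1)$ and put $\eta=1-m$. For $c<1/4$ we may instead take $m=1/2$ and $\eta=1/2-2c$. In both cases $r\equiv c/m^2<1$. For $\operatorname{Re}\omega\ge-\eta$, Eq. (4) has exactly one solution with all $\operatorname{Re}y_{\alpha q}\ge m$ (Section S1). We always use this solution.

**The limit of many species.** Let $\mathbf U$ be the $nN\times2n$ matrix whose columns are the normalised indicator vectors of each guild in each patch. The vector $\mathbf U^T\psi$ lists the normalised guild totals of $\psi$. Put $B_{\alpha\beta}=\sqrt{\gamma_\alpha\gamma_\beta}\,\mu_{\alpha\beta}$, so that $P_q=\det[\operatorname{diag}(y_{uq},y_{vq})-B]$.

> **Proposition 1.** Let $\Omega$ be an open disc or right half-plane whose closure lies in $\operatorname{Re}\omega>-\eta$, and whose boundary contains no zero of $\prod_qP_q$. With probability tending to one, $\mathbf M$ has as many eigenvalues in $\Omega$ as $\prod_qP_q$ has zeros, counting multiplicity.
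>
> Suppose unit eigenvectors $\psi$ have eigenvalues tending in probability to $\omega\in\Omega$. Then $h=\mathbf U^T\psi$ has norm bounded away from zero with probability tending to one. Its Fourier components satisfy $[\operatorname{diag}(y_{uq}(\omega),y_{vq}(\omega))-B]\,\hat h_q\to0$ in probability.

The reduction of outliers to a small determinant is standard [13,14]. We control the resolvent by a Fock-space factorisation in the spirit of Lehner [15], together with the following results.

**Results used from the literature.** Let $X=H_0+\sum_k\xi_kH_k$, with Hermitian $d\times d$ coefficients and independent standard real Gaussians $\xi_k$. Let $X_{\rm free}=H_0\otimes1+\sum_kH_k\otimes s_k$, where the $s_k$ are free semicircular variables with trace $\varphi$. Put $\sigma(X)^2=\|\sum_{k\ge1}H_k^2\|$, and let $v(X)^2$ be the norm of the covariance matrix of the entries of $X$.

Bandeira, Boedihardjo and van Handel [16, Theorems 2.1 and 2.8] prove the following. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within distance
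$$C\big[\sqrt{v(X)\sigma(X)}\,(\log d)^{3/4}+v(X)\,t\big] \tag{9}$$
of the spectrum of $X_{\rm free}$, where $C$ is universal. Also, for $\epsilon>0$,
$$\big\|\mathbb E(i\epsilon-X)^{-1}-(\mathrm{id}\otimes\varphi)(i\epsilon-X_{\rm free})^{-1}\big\|\le v(X)^2\sigma(X)^2\epsilon^{-5}. \tag{10}$$

---

# Supplementary Information

## Overview

Section S1 collects properties of Eq. (4), and Section S2 proves Proposition 1. Sections S3 and S4 prove parts (a) and (b) of Theorem 1. Section S5 proves part (c) and Theorem 2. Section S6 verifies the examples.

## S1. The self-consistent equations

**Existence and regularity.** Let $\operatorname{Re}\omega\ge-\eta$. The right-hand side of Eq. (4) maps the set where all $\operatorname{Re}y_{\alpha q}\ge m$ into itself. Indeed, its real part is at least $1-\eta=m$ in the antagonistic case, and at least $1-\eta-c/m=m$ in the other. Since $|1/y-1/y'|\le|y-y'|/m^2$, it is a contraction in the maximum norm, with constant $r$.

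The solution therefore exists, is unique, and respects complex conjugation. By the implicit function theorem, it is analytic in $\omega$ and smooth in the parameters. The differences $y_{\alpha q}-\omega$ are bounded, and the contraction property gives
$$|y_{\alpha q}(\omega)-z_\alpha(\omega)|\le\frac{2\max(D_u,D_v)}{1-r}. \tag{S1}$$
In the antagonistic case, $\operatorname{Re}y_{\alpha q}\ge1$ whenever $\operatorname{Re}\omega\ge0$.

**Persistence.** We treat $a_u$, $a_v$ and $b>0$ as independent parameters. Equations (4) and (5) then also make sense at $\gamma_v=0$. For $0<\gamma_v<1$, every such triple comes from admissible mean interactions.

Since $P_q=\omega^2+O(|\omega|+1)$, its zeros are bounded, locally uniformly in the parameters. By Hurwitz's theorem, conditions 1–3 persist under small changes of the parameters. A non-real zero stays non-real, and a simple real zero stays real.

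**Isolated patches.** Put
$$\zeta_\alpha(\omega)=z_\alpha(\omega)-z_\alpha(0),\qquad p_\beta(\omega)=\frac{c\gamma_\beta}{z_\beta(\omega)z_\beta(0)},\qquad K_{\alpha\beta}(\omega)=\Gamma_{\alpha\beta}\,p_\beta(\omega).$$
Subtracting Eq. (4) at $\omega$ and at $0$ gives $\zeta=\omega\mathbf 1+K(\omega)\zeta$, where $\mathbf 1$ is the vector of ones. By Cramer's rule,
$$\zeta_u=\omega\,\frac{1-(\Gamma_{vv}-\Gamma_{uv})p_v}{\det[I-K(\omega)]},\qquad \zeta_v=\omega\,\frac{1-(\Gamma_{uu}-\Gamma_{uv})p_u}{\det[I-K(\omega)]}. \tag{S2}$$
The absolute row sums of $K$ are at most $r$, so $0<|\det(I-K)|<4$. In the antagonistic case, $|\Gamma_{\alpha\alpha}-\Gamma_{uv}|\le1$, and $|p_\beta|\le c$ for $\operatorname{Re}\omega\ge0$. Hence
$$|\zeta_\alpha(\omega)|\ge\tfrac14(1-c)|\omega|\qquad(\operatorname{Re}\omega\ge0). \tag{S3}$$

**Weak dispersal.** Define
$$T_\rho=[I-\rho K(0)]^{-1},\qquad \tau=\zeta'(0)=T_1\mathbf 1,\qquad \mathbf e=(1,\theta)^T.$$
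By continuity in $\rho\in[0,1]$, we have $\det T_\rho>0$.

Set $D_v=\theta D_u$, and let $x_q$ be the derivative of $y_q=(y_{uq},y_{vq})^T$ with respect to $D_u$, at $D_u=\omega=0$. Equation (4) gives
$$x_q=(1-\cos q)\,\mathbf e+K(0)\big[\rho x_q+(1-\rho)\langle x\rangle\big].$$
Since $\langle\cos q\rangle=0$, averaging gives $\langle x\rangle=T_1\mathbf e$. Subtracting the average gives $x_q-\langle x\rangle=-\cos q\;T_\rho\mathbf e$. Near $\omega=0$, therefore,
$$y_q(\omega)=z(\omega)+D_u\,(T_1-\cos q\;T_\rho)\,\mathbf e+O(D_u|\omega|+D_u^2). \tag{S4}$$

## S2. Proof of Proposition 1

Write
$$\omega-\mathbf M=\mathbf Z-\mathbf W-\mathbf U\mathbf B_N\mathbf U^T.$$
Here $\mathbf W$ is the random part, and $\mathbf B_N\to B\otimes I_n$. On each species of guild $\alpha$, the matrix $\mathbf Z$ acts as the circulant with eigenvalues $\omega+1+D_\alpha\lambda_q$. Let $\chi_\alpha$ be the circulant with eigenvalues $1/y_{\alpha q}$, and let $\mathbf G$ act as $\chi_\alpha$ on each species of guild $\alpha$. Then $\|\mathbf G\|\le1/m$.

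**Second moments.** By Eq. (3), for $i$ in guild $\alpha$,
$$\mathbb E[\mathbf{WGW}]_{ix,kx'}=\delta_{ik}\,\frac cN\sum_{j\ne i}\Gamma_{\alpha\beta(j)}\,\rho_{xx'}\,(\chi_{\beta(j)})_{xx'}.$$
Entrywise multiplication by $\rho_{xx'}$ replaces the eigenvalues $f_q$ of a circulant by $\rho f_q+(1-\rho)\langle f\rangle$. Equation (4) thus says that, in operator norm,
$$\mathbf G^{-1}+\mathbb E[\mathbf{WGW}]=\mathbf Z+o(1). \tag{S5}$$
The same calculation, with the first covariance in Eq. (3), gives
$$\|\mathbb E[\mathbf W^T\mathbf G^*\mathbf G\mathbf W]\|\le r,\qquad \|\mathbb E[\mathbf W\mathbf G\mathbf G^*\mathbf W^T]\|\le r. \tag{S6}$$

**The free model.** Write $\mathbf W=\sum_k\xi_k\mathbf C_k$, with real matrices $\mathbf C_k$. Realise the semicircular variables on the full Fock space as $s_k=l_k+l_k^*$. Here $l_j^*l_k=\delta_{jk}$, each $l_k^*$ annihilates the vacuum, and $\varphi$ is the vacuum expectation. Put
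$$\Lambda_+=\sum_k\mathbf C_k\otimes l_k,\qquad \Lambda_-=\sum_k\mathbf C_k\otimes l_k^*,\qquad \mathbf W_{\rm free}=\Lambda_++\Lambda_-.$$
Since $\Lambda_-\mathbf G\Lambda_+=\mathbb E[\mathbf{WGW}]$, Eq. (S5) becomes
$$\mathbf Z-\mathbf W_{\rm free}=(1-\Lambda_-\mathbf G)\,\mathbf G^{-1}(1-\mathbf G\Lambda_+)+o(1).$$
By Eq. (S6), both $\mathbf G\Lambda_+$ and $\Lambda_-\mathbf G$ have norm at most $\sqrt r$. The outer factors can therefore be inverted by Neumann series. Only the constant terms of these series contribute to the vacuum expectation of $(1-\mathbf G\Lambda_+)^{-1}\mathbf G(1-\Lambda_-\mathbf G)^{-1}$. Thus
$$\|(\mathbf Z-\mathbf W_{\rm free})^{-1}\|\le\frac{1+o(1)}{m(1-\sqrt r)^2},\qquad (\mathrm{id}\otimes\varphi)(\mathbf Z-\mathbf W_{\rm free})^{-1}=\mathbf G+o(1). \tag{S7}$$

**The random matrix.** Apply Eq. (9) to
$$X=\begin{pmatrix}0&\mathbf Z-\mathbf W\\(\mathbf Z-\mathbf W)^*&0\end{pmatrix}.$$
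We have $\sigma(X)=O(1)$. We also have $v(X)=O(N^{-1/2})$, because the covariance matrix splits into blocks of bounded size with entries $O(1/N)$. Taking $t=\log N$ shows that, with probability tending to one, the smallest singular value of $\mathbf Z-\mathbf W$ exceeds $s_0=\frac12m(1-\sqrt r)^2$.

An entry of $(i\epsilon-X)^{-1}$ between deterministic unit vectors is a Lipschitz function of the $\xi_k$, with constant $O(v(X)\epsilon^{-2})$. Its variance tends to zero by the Gaussian Poincaré inequality, and Eq. (10) identifies its mean. On the event just described, replacing $i\epsilon$ by $0$ changes the random and free resolvents by at most $\epsilon/s_0^2$. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain from Eq. (S7)
$$\mathbf U^T(\mathbf Z-\mathbf W)^{-1}\mathbf U\longrightarrow\chi_u\oplus\chi_v\quad\text{in probability}. \tag{S8}$$
The smallest singular value is $1$-Lipschitz in $\omega$. A finite net therefore makes both the resolvent bound and Eq. (S8) uniform on compact sets.

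**Counting eigenvalues.** Equation (9) with $\mathbf Z=0$, together with $\|\mathbf W_{\rm free}\|\le2\sqrt c$, bounds $\|\mathbf M\|$ with probability tending to one. We may thus restrict to a compact set. There,
$$\det(\omega-\mathbf M)=\det(\mathbf Z-\mathbf W)\,\det\big[I-\mathbf U^T(\mathbf Z-\mathbf W)^{-1}\mathbf U\mathbf B_N\big].$$
The first factor has no zeros. The second converges uniformly, in probability, to $\prod_qP_q/(y_{uq}y_{vq})$. Rouché's theorem gives the count.

Finally, an eigenvector satisfies $\psi=(\mathbf Z-\mathbf W)^{-1}\mathbf U\mathbf B_Nh$. This bounds $\|h\|$ from below. Multiplying by $\mathbf U^T$ and using Eq. (S8) gives the equation for $\hat h_q$. ∎

## S3. The lower bound: proof of Theorem 1(a)

We show that a prey-driven unstable mode forces the uniform mode to be unstable as well. In this section $\omega\ge0$ is real, so that all $y_{\alpha q}\ge1$.

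Differentiating Eq. (4) in $\omega$ gives $y'=\mathbf 1-Sy'$. The $2n\times2n$ matrix $S$ has non-negative entries and row sums at most $gc<1$. Hence
$$y'=\sum_{j\ge0}S^{2j}(\mathbf 1-S\mathbf 1)\ge0,$$
and then also $y'=\mathbf 1-Sy'\le\mathbf 1$. It follows that the functions
$$F_\alpha(\omega)=\omega+1+(1-\rho)\,c\sum_\beta|\Gamma_{\alpha\beta}|\gamma_\beta\Big\langle\frac1{y_\beta}\Big\rangle$$
satisfy
$$\theta_*\le F_\alpha'(\omega)\le1. \tag{S9}$$

For $f\in[1,\infty)^2$, let $Y(f)$ be the solution in $[1,\infty)^2$ of
$$Y_\alpha=f_\alpha+\rho c\sum_\beta|\Gamma_{\alpha\beta}|\gamma_\beta/Y_\beta.$$
It is unique by contraction, so Eq. (4) reads
$$y_q=Y(F_u+D_u\lambda_q,\;F_v+D_v\lambda_q).$$
The Jacobian of $Y$ is $(I+\tilde S)^{-1}$, where $\tilde S$ is a $2\times2$ matrix with entries in $[0,1)$. It has positive diagonal entries and non-positive off-diagonal entries. Thus, if $f_u$ is lowered and $f_v$ is raised, $Y_u$ cannot increase and $Y_v$ cannot decrease.

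Now let $D_v\le\theta_*D_u$. Suppose that $P_q(\omega_1)=0$, with $\omega_1>0$ and $y_{vq}(\omega_1)>a_v$. Put $\omega_2=\omega_1+D_u\lambda_q$. By Eq. (S9),
$$F_u(\omega_2)\le F_u(\omega_1)+D_u\lambda_q,\qquad F_v(\omega_2)\ge F_v(\omega_1)+D_v\lambda_q.$$
Therefore $y_{u0}(\omega_2)\le y_{uq}(\omega_1)$ and $y_{v0}(\omega_2)\ge y_{vq}(\omega_1)$.

Both factors in $[a_u-y_{uq}(\omega_1)][y_{vq}(\omega_1)-a_v]=b$ are positive. It follows that
$$[a_u-y_{u0}(\omega_2)][y_{v0}(\omega_2)-a_v]\ge b,$$
that is, $P_0(\omega_2)\le0$. Since $P_0\to+\infty$ along the real axis, $P_0$ has a zero in $[\omega_2,\infty)$. This violates condition 2. ∎

The argument uses only $\lambda_q\ge0=\lambda_0$. It therefore applies to every symmetric, translation-invariant dispersal kernel, including all-to-all dispersal.

## S4. Sharpness: proof of Theorem 1(b)

**Correlations and guild sizes.** Fix $\theta>\theta_*$, and put
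$$\delta=T_\rho\mathbf e,\qquad \Delta=(T_\rho-T_1)\mathbf e.$$
Take $\Gamma_{uv}=-g$, $\Gamma_{vv}=0$ and $-g<\Gamma_{uu}<0$. At $\gamma_v=0$, the second column of $K(0)$ vanishes. Its first column is $-(k_u,k_v)^T$, with $k_\alpha=c|\Gamma_{\alpha u}|/z_u(0)^2>0$. Direct inversion gives
$$\delta=\Big(\frac1{1+\rho k_u},\ \theta-\frac{\rho k_v}{1+\rho k_u}\Big),\qquad \Delta=\frac{(1-\rho)\,(k_u,k_v)}{(1+k_u)(1+\rho k_u)}.$$
Setting $\rho=\theta=1$ in the first expression gives $\tau$. As $\Gamma_{uu}\to0$,
$$\tau\to(1,\,1-gc),\qquad \delta\to(1,\,\theta-\rho gc).$$
The ratio $\tau_u\delta_v/(\tau_v\delta_u)$ thus tends to the value $\theta_{\rm eff}>1$ of Eq. (7).

Choose first $|\Gamma_{uu}|$ and then $\gamma_v>0$ small enough. Then $\tau$ and $\delta$ have positive entries, and $\tau_u\delta_v>\tau_v\delta_u$. If $\rho<1$, the entries of $\Delta$ are also positive. If $\rho=1$, then $\Delta=0$. Fix $H>1$ such that
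$$\tau_u\delta_v(H-1)>\tau_v\delta_u(H+1). \tag{S10}$$
If $\rho<1$, choose $q_0\in(0,\pi)$ with $\delta_u(H+1)(1-\cos q_0)<\Delta_u$. If $\rho=1$, take $q_0=\pi$. None of these choices depends on $n$.

**Mean interactions.** Let $0<q<q_0$ be a wavenumber of the ring. Choose $0<w<1$ so that $|\lambda_{q'}-\lambda_q|>w\lambda_q$ for every wavenumber $q'\ne\pm q$. Define
$$J_u=\delta_u\lambda_q(H+1),\qquad J_v=\delta_v\lambda_q(H-1),\qquad \hat b=\delta_u\delta_v\lambda_q^2(H^2-w^2).$$
For small $\epsilon>0$, set
$$D_u=\epsilon,\qquad a_u=z_u(0)+\epsilon(J_u-\Delta_u),\qquad a_v=z_v(0)-\epsilon(J_v+\Delta_v),\qquad b=\epsilon^2\hat b.$$

**Location of the zeros.** By Eqs. (S1) and (S3), for $\operatorname{Re}\omega\ge0$ we have
$$|y_{\alpha q'}-a_\alpha|\ge\tfrac14(1-c)|\omega|-O(\epsilon),$$
and likewise for $z_\alpha-a_\alpha$. Every zero of $P_{q'}$ or $P_{\rm iso}$ in this half-plane is therefore $O(\epsilon)$. By Eq. (S4), locally uniformly in $s\in\mathbb C$,
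$$\epsilon^{-2}P_{q'}(\epsilon s)\to(\tau_us+\delta_u\lambda_{q'}-J_u)(\tau_vs+\delta_v\lambda_{q'}+J_v)+\hat b, \tag{S11}$$
$$\epsilon^{-2}P_{\rm iso}(\epsilon s)\to(\tau_us+\Delta_u-J_u)(\tau_vs+\Delta_v+J_v)+\hat b. \tag{S12}$$

The coefficient of $s$ in Eq. (S11) is positive by Eq. (S10). The constant term is
$$\delta_u\delta_v\big[(\lambda_{q'}-\lambda_q)^2-w^2\lambda_q^2\big].$$
For $q'\ne\pm q$, including $q'=0$, both roots thus have negative real part. For $q'=\pm q$, one root is positive and one is negative.

If $\rho<1$, all coefficients in Eq. (S12) are positive, because $\Delta_u>J_u$. If $\rho=1$, Eq. (S12) coincides with Eq. (S11) at $q'=0$. In both cases its roots have negative real part.

By Hurwitz's theorem, for small $\epsilon$ the only zero with $\operatorname{Re}\omega\ge0$ is a single simple zero of $P_q=P_{-q}$. It is real by conjugation symmetry, and it is positive. At this zero,
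$$y_{vq}-a_v=\epsilon(\tau_vs+\delta_v\lambda_q+J_v)+O(\epsilon^2)>0,$$
so the instability is prey-driven. ∎

## S5. Unfolding a triple zero

The remaining constructions perturb a degenerate community, following an idea used for finitely many species in Ref. [5]. The interactions between many species allow $P_{\rm iso}$ to have a *triple* zero, which a two-species polynomial cannot have.

> **Lemma 1.** Suppose that $\tau_u>\tau_v>0$, and that for some $A_0,E_0>0$,
> $$\zeta_u\zeta_v+E_0\zeta_u-A_0\zeta_v=\omega^3\Psi(\omega), \tag{S13}$$
> where $\Psi$ is analytic and has no zero with $\operatorname{Re}\omega\ge0$. Put $\hat\tau_\alpha=\rho+(1-\rho)\tau_\alpha$ and $\theta_0=\hat\tau_v/\hat\tau_u$. For every $n\ge2$, one can choose $D_u,b>0$, and $(a_u,a_v)$ arbitrarily close to $(z_u(0)+A_0,\,z_v(0)-E_0)$, so as to obtain
>
> **(i)** a prey-driven Turing instability, if $\theta=1$ and $\rho<1$;
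>
> **(ii)** a wave instability, if $0\le\theta<\theta_0$.

*Proof.* Use the parameters $A=a_u-z_u(0)$, $E=z_v(0)-a_v$ and $b'=b-AE$. Then
$$P_{\rm iso}=\zeta_u\zeta_v+E\zeta_u-A\zeta_v+b'.$$
The function $\Psi$ is real on $[0,\infty)$ and positive for large $\omega$, so $\Psi(0)>0$.

By Eq. (S13), the functions $1$, $\zeta_u$ and $E_0\zeta_u-A_0\zeta_v$ vanish at the origin to orders exactly $0$, $1$ and $2$. The first three Taylor coefficients of $P_{\rm iso}$ are therefore an invertible affine function of $(A,E,b')$. For any fixed real $t$, we can choose $(A,E,b')=(A_0,E_0,0)+O(\epsilon)$ so that
$$P_{\rm iso}(\omega)=\Psi(0)\big[\epsilon^3t+\epsilon^2\omega+\epsilon\omega^2+\omega^3\big]+O(\epsilon|\omega|^3+|\omega|^4).$$
In particular, $b\to A_0E_0>0$ as $\epsilon\to0$.

Take $D_u=\nu\epsilon^3$, with $\nu>0$ fixed, and write $x_q=(T_1-\cos q\;T_\rho)\mathbf e$. By Eq. (S4), locally uniformly in $s$,
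$$\frac{P_q(\epsilon s)}{\epsilon^3\Psi(0)}\to s^3+s^2+s+t+\nu f(q),\qquad f(q)=\frac{E_0x_{uq}-A_0x_{vq}}{\Psi(0)}. \tag{S14}$$
The same holds for $P_{\rm iso}$, with $f$ replaced by $0$.

Each unscaled function converges to $\omega^3\Psi$, and its zeros stay bounded. For small $\epsilon$ it thus has exactly three zeros near the origin, and no others with $\operatorname{Re}\omega\ge0$. Equation (S14) locates all three.

We next compute $f$. The linear term of Eq. (S13) gives $E_0\tau_u=A_0\tau_v$. Hence $f(q)$ is a fixed positive multiple of the determinant with columns $x_q$ and $\tau$. We have $\tau=T_1\mathbf 1$. Since $K(0)\tau=\tau-\mathbf 1$, we also have $\tau=T_\rho\hat\tau$. Therefore
$$\det[x_q,\tau]=(1-\theta)\det T_1+\hat\tau_u(\theta-\theta_0)\cos q\,\det T_\rho,$$
and so, for constants $C_1,C_2>0$,
$$f(q)=C_1(1-\theta)+C_2(\theta-\theta_0)\cos q. \tag{S15}$$

The cubic $s^3+s^2+s+\ell$ has positive derivative on the real line. It has one simple real root, of sign opposite to $\ell$, and a non-real pair. By the Routh–Hurwitz criterion, all its roots have negative real part if $0<\ell<1$, and the pair has positive real part if $\ell>1$. Choose a wavenumber $q_*$ with $\cos q_*<0$, which exists for every $n\ge2$.

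In case (i), $\theta_0<1=\theta$, so $f(q_*)<0<f(0)$. Choose $f_*\in(f(q_*),0)$ and put $t=-\nu f_*$. For small $\nu$, both $t$ and $t+\nu f(0)$ lie in $(0,1)$, while $t+\nu f(q_*)<0$. This gives a Turing instability. It is prey-driven because $y_{vq}-a_v\to E_0>0$ at the zero.

In case (ii), $\theta<\theta_0\le1$, so $f(q_*)>\max\{0,f(0)\}$. Choose $f_*$ strictly between these two numbers and put $t=1-\nu f_*$. For small $\nu$, both $t$ and $t+\nu f(0)$ lie in $(0,1)$, while $t+\nu f(q_*)>1$. This gives a wave instability. ∎

**Proof of Theorem 1(c).** Take $\Gamma_{uu}=\Gamma_{vv}=0$ and $\Gamma_{uv}=-g$, and put $k=gc$. At $\gamma_v=0$,
$$\zeta_u=\omega,\qquad \zeta_v=\frac{\omega(1+\omega-k)}{1+\omega},\qquad \tau=(1,\,1-k).$$
With $A_0=(1-k)/k$ and $E_0=(1-k)^2/k$, Eq. (S13) holds with $\Psi=1/(1+\omega)$. Moreover $\theta_0=1-(1-\rho)k=\theta_*$. Lemma 1(ii) gives conditions 1–3 with a non-real zero. By Section S1, these persist for small $\gamma_v>0$. ∎

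**Proof of Theorem 2.** Let $c$ be small, so that we may take $m=1/2$ and $\eta>1/4$. All estimates below are uniform in $\operatorname{Re}\omega\ge-1/4$.

We have $z_\alpha=1+\omega+O(c)$, and so $p_\beta=c\gamma_\beta/(1+\omega)+O(c^2)$. Equation (S2) gives
$$\frac{\zeta_\alpha}{\omega}=1+O(c),\qquad R(\omega)\equiv\frac{\zeta_u}{\zeta_v}=1+\frac{\kappa c}{1+\omega}+O(c^2).$$
Thus $\tau_\alpha=1+O(c)$ and $\tau_u-\tau_v=\kappa c+O(c^2)>0$. This gives the stated expansion of $\theta_0$. Cauchy's estimate gives $R'(0)=-\kappa c+O(c^2)$.

Put
$$E_0=-\frac{\tau_u}{R'(0)}=\frac{1+O(c)}{\kappa c},\qquad A_0=E_0R(0).$$
The left-hand side of Eq. (S13) is then $\zeta_vQ$, where
$$Q(\omega)=\zeta_u+E_0[R(\omega)-R(0)]=\frac{\omega^2}{1+\omega}+O(c).$$
By the choice of $E_0$, we have $Q(0)=Q'(0)=0$. The error term therefore also vanishes to second order, and by the Schwarz lemma it is $O(c\min\{1,|\omega|^2\})$. The main term has modulus at least $\frac12\min\{1,|\omega|^2\}$.

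For small $c$, the function $\Psi=(\zeta_v/\omega)(Q/\omega^2)$ thus has no zero with $\operatorname{Re}\omega\ge0$, and Lemma 1 applies. Also $z_u(0)+A_0>0>z_v(0)-E_0$, which gives the signs of $\mu_{uu}$ and $\mu_{vv}$. These conditions on $c$ involve only isolated patches, so $c_0$ does not depend on $\rho$, $n$ or $\theta$. ∎

## S6. Verification of the examples

In both examples $\Gamma_{uu}=\Gamma_{uv}=0$, so $y_{uq}=\omega+1+D_u\lambda_q$.

**Equal rates.** Here $c\gamma_v=0.74$ and $(a_u,a_v,b)=(6,-5/2,20)$. At a zero of $P_{\rm iso}$ or $P_0$, the corresponding value $y$ of $z_v$ or $y_{v0}$ is
$$y=\frac{7.5+2.5\,\omega}{5-\omega}.$$
For isolated patches, Eq. (4) reads $y(y-\omega-1)=0.74$. Substitution gives
$$2.5\,\omega^3+3.01\,\omega^2+2.4\,\omega+0.25=0.$$
All roots have negative real part, since $3.01\cdot2.4>2.5\cdot0.25$.

For the coupled patches, $y_{v\pi}=y_{v0}+0.2$, and Eq. (4) for $y=y_{v0}$ reads
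$$y-\omega-1=0.37\Big(\frac1y+\frac1{y+0.2}\Big). \tag{S16}$$
Substitution gives
$$5.75\,\omega^4+28.099\,\omega^3+32.215\,\omega^2+15.425\,\omega+11.375=0.$$
The coefficients $c_j$ of $\omega^j$ are positive, and
$$c_3c_2c_1>13900>10400>c_4c_1^2+c_3^2c_0.$$
By the Routh–Hurwitz criterion, the uniform mode is stable.

At $\omega=0$, the left-hand side of Eq. (S16) increases with $y>0$ and the right-hand side decreases. At $y=22/15$ the left-hand side is the smaller, so $y_{v0}(0)>22/15$. Hence
$$P_\pi(0)=20-4.8\,[y_{v0}(0)+2.7]<0,$$
and $P_\pi$ has a positive zero. The instability is prey-driven because $a_v<0$.

**Prey five times faster than predators.** Here $c\gamma_v=1/2$. Put $y=y_{vq}$ and $s=(D_u-D_v)\lambda_q$. Then
$$\omega=y-\frac1{2y}-1-D_v\lambda_q,\qquad yP_q=y^3-\Big(\frac72-s\Big)y^2+\Big(\frac92+4s\Big)y-2.$$
At $q=0$ the cubic is $(y-1)(y^2-\frac52y+2)$. Its roots give $\operatorname{Re}\omega=-1/2$ or $-1/16$, so $P_0=P_{\rm iso}$ has no zero with $\operatorname{Re}\omega\ge0$.

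At $D_v\lambda_q=1/18$ we have $s=2/9$, and the cubic is $(y-\frac12)(y^2-\frac{25}9y+4)$. The roots $y=(25\pm i\sqrt{671})/18$ give the stated values of $\omega$. For these, both $y_{uq}$ and $y_{vq}$ have real part above one, so they form the solution of Eq. (4) selected in the Methods.
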